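# Train Timetabling and an Approximate Dilworth Theorem for Rainbow Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the edge intersection of a comparability graph and a complete multipartite graph. Its cliques are the rainbow chains of a coloured partial order, and its stable sets give the strongest of the practical train timetabling formulations of Cacchiani, Caprara and Toth. For every order and every colouring on $n$ elements, we prove that the stable-set constraints describe the convex hull of the cliques within a factor $O(\log n\,\log 2\omega)$, where $\omega$ is the clique number. In terms of $n$ alone, the worst-case factor is $\Theta(\log^2 n)$.

We also answer the question of those authors on the complexity of maximum-weight stable set in these graphs. Given the order and the colouring, the problem has a deterministic polynomial-time $O(\log n\,\log 2\omega)$-approximation. It is APX-hard with three colours and, under the Unique Games Conjecture, NP-hard to approximate within any constant. For timetabling, we obtain an integrality gap polylogarithmic in the number of candidate paths whenever the conflicts are confined to one line section without overtaking.

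## 1 Introduction

ILP models for non-cyclic train timetabling [7] impose two requirements: each train receives at most one timetable, and the selected timetables do not conflict on any track. Taken separately, the first requirement and the conflicts of one track are well understood, since each is described by a perfect graph; see [4, 5, 17].

Cacchiani, Caprara and Toth [5] proposed constraints that combine the two, and found that they give much better LP bounds on congested instances. They separated these constraints in polynomial time for fixed travel times and a bounded difference between the departure and arrival headways; see also [6]. Behind the constraints lies a class of imperfect graphs, for which they asked the following.

**Question 1** ([5]) How hard is the maximum-weight stable set problem on graphs obtained by intersecting the edge sets of a complete multipartite graph and a comparability graph?

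In this paper we answer the question and determine how far these graphs can be from perfect. The second result measures the strength of the constraints.

### 1.1 The problem considered

Let $(V,\prec)$ be a partial order with $n\ge2$ elements, and let $c:V\to T$ be an arbitrary colouring. In the *coloured comparability graph* $F$ on node set $V$, two nodes are adjacent if they are comparable and have different colours. These are exactly the graphs of Question 1. A clique of $F$ is a *rainbow chain*, i.e., a chain with no repeated colour. A stable set is a set in which any two comparable elements have the same colour.

For profits $w\ge0$, the stable-set relaxation of the maximum-weight clique problem is

$$
\max\Big\{\sum_{v\in V}w_vx_v\ :\ x\ge 0,\quad \sum_{v\in S}x_v\le1\ \text{ for every stable set } S \text{ of } F\Big\}. \tag{1}
$$

The largest ratio, over all $w$, between (1) and the maximum weight of a clique is the *imperfection ratio* $\operatorname{imp}(F)$ of Gerke and McDiarmid [13]. It equals 1 exactly for perfect graphs.

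If all colours are distinct, then $\operatorname{imp}(F)=1$ by the weighted form of Dilworth's theorem [10]. We ask how much of this theorem survives when chains may not repeat a colour.

### 1.2 Graph representation

In the model of [5], $T$ is the set of trains, and each train has a collection of candidate paths in a time-space graph. Suppose two paths $P_1,P_2$ enter a track $\ell$ at times $d_1,d_2$ and leave it at times $r_1,r_2$. Then $P_2$ can follow $P_1$ on $\ell$ if

$$
d_2\ge d_1+\alpha_\ell\quad\text{and}\quad r_2\ge r_1+\beta_\ell, \tag{2}
$$

where $\alpha_\ell,\beta_\ell>0$ are the headways.

A *section* is a sequence of one or more consecutive tracks along which trains cannot change their order, even at the intermediate stations or signals. We assume that each path uses all the tracks of the section or none. Write $P_1\prec P_2$ if (2) holds on every track of the section, and place the paths that avoid the section above all the others, in any linear order. Colour each path by its train.

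The cliques of the resulting graph $F$ are the selections of paths that have at most one path per train and no conflict on the section. For a section with one track, the constraints in (1) are constraints (11) of [5]. Longer sections lead to arbitrary orders.

**Observation 1** Every coloured comparability graph arises from some section and some list of candidate paths.

**Proof** Write $\prec$ as the intersection of linear orders $\prec_0,\dots,\prec_m$, with $m\ge1$. Take stations $0,\dots,m$ and unit headways. Represent $v$ by a path of train $c(v)$ that passes station $j$ at time $jn$ plus the rank of $v$ in $\prec_j$. $\square$

### 1.3 Contents and notation

Section 2 contains our main result, the bound $\operatorname{imp}(F)=O(\log n\log 2\omega)$. The proof is algorithmic, and also approximates the maximum-weight stable set within the same factor. Section 3 gives graphs with $\operatorname{imp}(F)=\Omega(\log^2n)$. Section 4 contains the hardness results, and Section 5 returns to timetabling. For general orders, we know of no earlier subpolynomial bound on either the imperfection ratio or the approximation ratio for Question 1.

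Finding a heavy rainbow chain is a case of submodular orienteering. For that problem, Chekuri and Pál [8] gave a logarithmic approximation in quasi-polynomial time. Rohwedder [23] obtained a subpolynomial ratio in polynomial time, and Belgi and Nutov [3] a logarithmic one. For the clique problem alone, the ratio in [3] is better than ours. Those guarantees compare a chain with the best chain, whereas we must compare it with (1), and this requires constructing stable sets.

Our upper bound uses several known ideas: projection onto nested convex sets, Rademacher–Menshov chaining, the telescoping of growth rates over scales [12], and isolation by random sampling, as in unique coverage [9]. Belgi and Nutov [3] also mention an unpublished algorithm based on local averaging. We have not seen it, and it may be related to our Proposition 1. Our lower bound adapts the random group Steiner instances of Halperin et al. [14].

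We write $\omega$ and $\alpha$ for the largest cardinalities of a clique and of a stable set of $F$. Weights are nonnegative rationals, $x(S):=\sum_{v\in S}x_v$, and $w\cdot x:=\sum_v w_vx_v$. Logarithms are binary unless written $\ln$. All algorithms receive the order and the colouring explicitly.

## 2 Cliques, Stable Sets, and Rounding

**Theorem 1** For every coloured comparability graph there is a number $\rho=O(\log n\log 2\omega)$, computable in polynomial time, with the following property. Given weights $w$ and $x$, a deterministic polynomial-time algorithm finds a clique $K$ and a stable set $S$ such that

$$
w\cdot x\ \le\ \rho\; w(K)\,x(S).
$$

In particular, $\operatorname{imp}(F)\le\rho$.

The last statement follows because $x(S)\le1$ when $x$ is feasible for (1).

The proof has three steps. We first give each node a vector describing the colours of a random chain ending there, so that the vectors change slowly along the order. We then show how monotone functions on the order produce stable sets. Finally, we build such functions by averaging the vectors at $O(\log 2\omega)$ scales. We may assume $w_{\max}:=\max_v w_v>0$.

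### 2.1 A potential on the order

Give $T\times[0,\infty)$ the Lebesgue measure on each half-line, and let $A_v:=\{c(v)\}\times[0,w_v)$. For a chain $C$, the measure of $A(C):=\bigcup_{v\in C}A_v$ is the weight of the clique obtained by keeping one heaviest node of each colour in $C$.

For a function $f$ on this space, let $\|f\|_t^2$ be the integral of $f^2$ over the half-line of colour $t$, and let $\|f\|^2:=\sum_t\|f\|_t^2$. Our functions vanish outside $\bigcup_vA_v$ and are constant on the at most $n$ intervals determined by the weights. They can therefore be stored as vectors of length at most $n$.

Add an artificial element $0$ below all the nodes.

**Proposition 1** In polynomial time one can compute a clique $K$, and a function $y_v$ and a number $\varphi(v)$ for each $v\in V\cup\{0\}$, such that $y_0=0$, $\varphi(0)=0$, and:

(i) $y_v=1$ on $A_v$ for $v\in V$;

(ii) $\|y_v-y_u\|^2\le\varphi(v)-\varphi(u)$ whenever $u\preceq v$;

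(iii) $\varphi(v)\le 8\,w(K)$ for all $v$.

**Proof** For $f$ with values in $[0,1]$, let $\Phi(f):=\int(2f-f^2)$. Let $f^v$ be obtained from $f$ by setting it to 1 on $A_v$. Expanding the squares gives

$$
\Phi\Big(\frac{f+g}2\Big)=\frac{\Phi(f)+\Phi(g)}2+\frac{\|f-g\|^2}4,
\qquad
\Phi(f^v)-\Phi(f)=\|f^v-f\|^2. \tag{3}
$$

Number the nodes $1,\dots,n$ according to a linear extension, and let $\varepsilon:=w_{\max}/n$. For $v=1,\dots,n$, start from $y:=y_0^v$. While some $u\prec v$, possibly $u=0$, satisfies

$$
\Phi\big((y+y_u^v)/2\big)>\Phi(y)+\varepsilon,
$$

replace $y$ by $(y+y_u^v)/2$. When no such $u$ exists, set $y_v:=y$ and $\varphi(v):=2\Phi(y_v)+4\varepsilon v$.

Since $0\le\Phi\le nw_{\max}$, there are at most $n^2$ replacements per node. All function values are thus multiples of $2^{-n^3}$, and the computation is polynomial. Property (i) holds by construction.

For $u\prec v$, the stopping condition and (3) give

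$$
\|y_v-y_u^v\|^2\le 2\big(\Phi(y_v)-\Phi(y_u^v)\big)+4\varepsilon .
$$

The function $y_v-y_u^v$ vanishes on $A_v$, and $y_u^v-y_u$ vanishes outside $A_v$. Using (3) again,

$$
\|y_v-y_u\|^2=\|y_v-y_u^v\|^2+\Phi(y_u^v)-\Phi(y_u)\le 2\big(\Phi(y_v)-\Phi(y_u)\big)+4\varepsilon .
$$

As $v\ge u+1$, this proves (ii).

To find $K$, start with an empty chain $C$ and with the function $f=y_v$ of largest integral, and retrace the computation. If $f$ was formed as an average, replace it by whichever of the two terms gives the larger value of

$$
|A(C)|+\int_{\text{outside }A(C)}f. \tag{4}
$$

If $f$ was formed as $y_u^{v'}$, add $v'$ to $C$ and replace $f$ by $y_u$. Neither step decreases (4), and the added nodes decrease in the order.

We end with $f=y_0=0$ and a chain $C$, which yields a clique $K$ with $w(K)\ge\max_v\int y_v\ge w_{\max}$. Hence $\varphi(v)\le4\int y_v+4w_{\max}\le8w(K)$. $\square$

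### 2.2 Stable sets from monotone functions

**Proposition 2** For each $t\in T$, let $m_t:V\to\mathbb Q_{\ge0}$ be nondecreasing along $\prec$. Suppose that there are numbers $M(v)\ge\sum_tm_t(v)$, all lying in a given interval $[M_-,M_+]$ with $M_->0$. Given $x$ and the functions $m_t$, one can find in polynomial time a stable set $S$ such that

$$
\sum_{v\in V}x_v\,\frac{m_{c(v)}(v)}{M(v)}\ \le\ 6\Big(2+\log\frac{M_+}{M_-}\Big)\,x(S).
$$

**Proof** Choose independent uniform numbers $U_t\in[0,1]$ for $t\in T$. For $\lambda>0$, call colour $t$ *active* at $v$ if $U_t<m_t(v)/\lambda$. Let $S_\lambda$ consist of the nodes $v$ at which $c(v)$ is active and no other colour is.

If $u\prec v$ both belong to $S_\lambda$, then $c(u)$ is active at $v$ by monotonicity, so $c(u)=c(v)$. Thus $S_\lambda$ is stable.

Let $\lambda$ range over the powers of two in $[2M_-,4M_+)$. There are at most $2+\log(M_+/M_-)$ of them. For each $v$, one of them satisfies $1/4<M(v)/\lambda\le1/2$, and for this one

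$$
\Pr[v\in S_\lambda]\ \ge\ \frac{m_{c(v)}(v)}{\lambda}\Big(1-\frac{M(v)}\lambda\Big)\ \ge\ \frac{m_{c(v)}(v)}{6M(v)}.
$$

The required inequality therefore holds for some $\lambda$ with $\mathbb E\,x(S_\lambda)$ in place of $x(S)$.

For fixed $\lambda$, each $U_t$ has at most $n+1$ relevant ranges. The conditional expectations of $x(S_\lambda)$ are sums of $n$ explicit products. We can thus fix the numbers $U_t$ one at a time without decreasing the expectation, and return the best set over all $\lambda$. $\square$

We also need a crude partition, obtained by the Erdős–Szekeres labelling.

**Observation 2** In polynomial time, $V$ can be partitioned into $q\le\min\{n,\omega^2\}$ stable sets.

**Proof** Order the colours linearly. Label $v$ with two numbers: the largest size of a chain ending at $v$ with strictly increasing colours, and the same for strictly decreasing colours. Both lie in $\{1,\dots,\omega\}$ and can be computed by dynamic programming. Adjacent nodes receive different pairs. $\square$

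### 2.3 Combining the scales

Take $K,y,\varphi$ from Proposition 1 and $q$ from Observation 2. Set

$$
\Lambda:=8w(K),\qquad L:=\lceil\log(n+1)\rceil,\qquad J:=\lceil\log q\rceil,\qquad s_j:=\frac{\Lambda}{L2^j}\quad(j=0,\dots,J).
$$

Note that $L\ge2$ and $J\le L$.

For $a\in V\cup\{0\}$ and $j\ge0$, let $g_j(a):=2^{\varphi(a)/s_j}$. Let $g_{-1}$ be 1 at the element $0$ and zero elsewhere. For $v\in V$ and $j\ge-1$, put $Z_j(v):=\sum_{a\preceq v}g_j(a)$, where the sum includes $a=0$. Let $\mu_j^v$ be the distribution giving probability $g_j(a)/Z_j(v)$ to each $a\preceq v$, and let

$$
r_j(v):=\mathbb E_{a\sim\mu_j^v}\,[\varphi(v)-\varphi(a)].
$$

Each ratio $r_j(v)/s_j$ may be of order $L$. The next statement shows that their sum is no larger in order of magnitude, which saves a logarithmic factor.

**Proposition 3** For every $v\in V$, we have $r_j(v)\le Ls_j$ for $j=0,\dots,J$, and $\sum_{j=0}^Jr_j(v)/s_j\le2L$.

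**Proof** For $0<s\le\infty$, let

$$
h(s):=\log\sum_{a\preceq v}2^{-(\varphi(v)-\varphi(a))/s}.
$$

The sum has at most $n+1$ terms, each at most 1, and the term of $a=v$ equals 1. Hence $0\le h(s)\le L$. For $s>s_j$, Jensen's inequality gives

$$
2^{h(s)-h(s_j)}=\mathbb E_{a\sim\mu_j^v}\,2^{(\varphi(v)-\varphi(a))(1/s_j-1/s)}\ \ge\ 2^{r_j(v)(1/s_j-1/s)}.
$$

Taking $s=\infty$ proves the first claim. Taking $s=2s_j$ gives $r_j(v)/s_j\le2(h(2s_j)-h(s_j))$, and these bounds telescope. $\square$

**Proof of Theorem 1** For $j=0,\dots,J$ and $v\in V$, draw $a\sim\mu_j^v$ and $b\sim\mu_{j-1}^v$ independently, and define

$$
e_j(v):=\mathbb E\,\|y_a-y_b\|_{c(v)}^2,\qquad \gamma_j(v):=1+\frac{2\big(r_j(v)+r_{j-1}(v)\big)}{s_j}.
$$

We have $r_{-1}(v)=\varphi(v)\le Ls_0$. Together with Proposition 3, this gives

$$
\sum_{j=0}^J\gamma_j(v)\ \le\ (J+1)+4L+(2L+8L)\ \le\ 16L. \tag{5}
$$

We first find one stable set for each scale $j$. Let $\hat g_j$ be $g_j$ with every nonzero value rounded down to a power of two. Apply Proposition 2 to

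$$
m_t(v):=\sum_{a,b\preceq v}\hat g_j(a)\,\hat g_{j-1}(b)\,\|y_a-y_b\|_t^2,
\qquad
M(v):=Z_j(v)\,Z_{j-1}(v)\,s_j\,\gamma_j(v).
$$

The summands of $m_t(v)$ are nonnegative and do not depend on $v$, so $m_t$ is nondecreasing. Its values have polynomial encoding length, since $\varphi(a)/s_j\le L2^j\le 2Ln$.

By Proposition 1(ii),

$$
\mathbb E\|y_a-y_b\|^2\le2\,\mathbb E\|y_a-y_v\|^2+2\,\mathbb E\|y_v-y_b\|^2\le2\big(r_j(v)+r_{j-1}(v)\big).
$$

Hence $\sum_tm_t(v)\le M(v)$. The rounding loses a factor of at most 4, so

$$
\frac{m_{c(v)}(v)}{M(v)}\ge \frac{e_j(v)}{4s_j\gamma_j(v)}.
$$

Both $Z_j(v)$ and $Z_{j-1}(v)$ lie in $[1,2^{L+L2^j}]$, and $1\le\gamma_j(v)\le16L$. We may therefore take $M_-:=s_j$ and $M_+:=16L\,s_j\,4^{L+L2^j}$. For these values,

$$
2+\log(M_+/M_-)=6+\log L+2L+2L2^j\le 8L2^j=8\Lambda/s_j.
$$

Proposition 2 now yields a stable set $S_j$ with

$$
\sum_{v\in V}x_v\,\frac{e_j(v)}{\gamma_j(v)}\ \le\ 192\,\Lambda\,x(S_j). \tag{6}
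$$

Next we show that the scales together account for the profit of each node. Fix $v$, and let $Y_j:=\mathbb E_{a\sim\mu_j^v}\,y_a$, so that $Y_{-1}=0$. By convexity, Proposition 1(ii) and Proposition 3,

$$
\|Y_j-Y_{j-1}\|_{c(v)}^2\le e_j(v),\qquad \|y_v-Y_J\|^2\le r_J(v)\le\Lambda2^{-J}\le\Lambda/q.
$$

By Proposition 1(i), $\|y_v\|_{c(v)}\ge\sqrt{w_v}$. The triangle inequality gives

$$
\sqrt{w_v}\ \le\ \sqrt{\Lambda/q}+\sum_{j=0}^J\sqrt{e_j(v)}.
$$

Squaring, and using Cauchy–Schwarz together with (5), we get

$$
w_v\ \le\ \frac{2\Lambda}q+32L\sum_{j=0}^J\frac{e_j(v)}{\gamma_j(v)}. \tag{7}
$$

Let $S$ have the largest $x$-weight among $S_0,\dots,S_J$ and the $q$ sets of Observation 2. In particular, $x(V)\le q\,x(S)$. Multiply (7) by $x_v$, sum over $v$, and apply (6):

$$
w\cdot x\ \le\ \big(2+6144\,L(J+1)\big)\,\Lambda\,x(S).
$$

Since $\Lambda=8w(K)$ and $J+1\le2\log2\omega$, the theorem holds with $\rho:=50000\,L(J+1)$. $\square$

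### 2.4 Maximum-weight stable sets and covers

A *fractional cover* of $x$ by cliques assigns nonnegative multipliers to cliques, so that those containing each node $v$ receive at least $x_v$ in total. Its *value* is the sum of the multipliers. A clique and a stable set share at most one node, so this value bounds the $x$-weight of every stable set.

**Theorem 2** Given $x$, a deterministic polynomial-time algorithm finds a stable set $S$ and a fractional cover of $x$ by cliques of value at most $5\rho\,x(S)$. Thus $S$ approximates the maximum-weight stable set within $O(\log n\log2\omega)$. The same holds with cliques and stable sets exchanged.

**Proof** We use multiplicative weights, as in [20]. Assume $x\ne0$, and put $\xi:=\max_vx_v/n$ and $V':=\{v:x_v\ge\xi\}$. We perform $N:=4\rho n^3$ rounds.

In each round, let $N_v$ count the earlier rounds whose clique contains $v$, and let $p_v:=(1-\xi/(2x_v))^{N_v}$ for $v\in V'$. Apply Theorem 1 to the given $x$, with $w_v:=p_v/x_v$ on $V'$ and $w_v:=0$ elsewhere.

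Let $S$ be the heaviest of all the stable sets found and all the singletons, and let $B:=x(S)$. Then $n\xi\le B\le n^2\xi$.

The clique $K$ of a round satisfies $w(K)\ge p(V')/(\rho B)$, and that round decreases $p(V')$ by $\xi\,w(K)/2$. At the end, every $v\in V'$ therefore satisfies

$$
e^{-\xi N_v/x_v}\ \le\ p_v\ \le\ n\,e^{-N\xi/(2\rho B)},
$$

where the first inequality uses $1-z\ge e^{-2z}$ for $0\le z\le1/2$. By the choice of $N$, this implies $N_v\ge Nx_v/(4\rho B)$.

Give the clique of each round the multiplier $4\rho B/N$, and give each singleton $\{v\}$ with $v\notin V'$ the multiplier $x_v$. This is a cover of value at most $4\rho B+n\xi\le5\rho B$.

The argument uses only Theorem 1, which is symmetric in cliques and stable sets. $\square$

Taking $x=1$ gives a statement in the form of Dilworth's theorem. We use the fact that, for sets of size at most $\omega$, the minimum size of an integral cover is at most $1+\ln\omega$ times the minimum value of a fractional one [16].

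**Corollary 1** Suppose that every set of more than $\alpha$ elements of a coloured order contains two comparable elements of different colours. Then the order has a fractional cover by rainbow chains of value $O(\alpha\log n\log2\omega)$, and a partition into $O(\alpha\log n\log^2 2\omega)$ rainbow chains.

## 3 A Matching Lower Bound

With unit weights, Theorem 1 gives $\alpha\,\omega=\Omega(n/\log^2n)$. This cannot be improved.

**Theorem 3** For every $H\ge1$, there is a coloured comparability graph with $n=16^H$ nodes and $\alpha\,\omega\le720\,n/H^2$. Consequently, the largest imperfection ratio of a coloured comparability graph on $n$ nodes is $\Theta(\log^2n)$.

The second statement follows from the first and Theorem 1. Indeed, the vector with all components $1/\alpha$ is feasible for (1), so $\operatorname{imp}(F)\ge n/(\alpha\omega)$. For other values of $n$, take an induced subgraph of the next larger example.

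### 3.1 The construction

Consider the complete 4-ary tree of height $H$, with its leaves at height 0. Define a metric on the leaves by $d(p,p):=0$ and, for $p\ne p'$, by $d(p,p'):=2^i$, where $i$ is the height of their lowest common ancestor.

A *site* is a pair $(p,\tau)$, where $p$ is a leaf and $\tau\in\{1,\dots,2^H\}$ is a time. The sites are partially ordered by

$$
(p,\tau)\preceq(p',\tau')\iff \tau'-\tau\ge d(p,p').
$$

There are $4^H$ colours. For each colour $t$ independently, grow a complete binary subtree from the root: at each internal vertex reached, keep two of the four children, uniformly and independently. Let $X_t$ be the set of its $2^H$ leaves.

Replace each site $(p,\tau)$ by a chain with one node of each colour $t$ such that $p\in X_t$. Nodes at different sites are ordered as their sites are. There are $4^H\cdot2^H\cdot2^H=16^H$ nodes.

### 3.2 Stable sets and cliques

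**Proposition 4** For every outcome of the random choices, $\alpha\le4\cdot4^H$.

**Proof** Let $S$ be stable. If it has only one colour, then $|S|\le4^H$. Otherwise, consider the maximal complete 4-ary subtrees on whose leaves $S$ uses at most one colour. All nodes at the same leaf are comparable, so these subtrees partition the leaves.

Take such a subtree, of height $i$, in which $S$ uses colour $t$. By maximality, $S$ has a node of another colour, say at time $\tau'$, whose leaf is at distance $2^{i+1}$ from every leaf of the subtree. The nodes of $S$ in the subtree are incomparable with this node, so their times satisfy $|\tau-\tau'|<2^{i+1}$.

Since $X_t$ has at most $2^i$ leaves in the subtree, there are at most $2^i\cdot2^{i+2}=4\cdot4^i$ such nodes. This is four per leaf of the subtree. $\square$

**Proposition 5** With positive probability, $\omega\le180\cdot4^H/H^2$.

**Proof** A chain visits a sequence of at most $2^H$ leaves, of total length less than $2^H$. Let $W$ be the union of the paths from these leaves to the root. Give each tree vertex of height $i$ the cost $2^i$. The first path costs less than $2^{H+1}$, and a move of length $2^i$ adds cost less than $2^i$. Hence $W$ costs at most $3\cdot2^H$.

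Fix any tree $W$ of this kind. We bound the probability that a given $X_t$ contains one of its leaves.

For a vertex $z$ of $W$ at height $i$, let $\kappa_z$ be $2^{-i}$ times the cost of the subtree of $W$ rooted at $z$. Let $P_z$ be the probability that the random binary tree reaches a leaf of this subtree, given that it reaches $z$. Set $\kappa_z=P_z=0$ outside $W$. With $\psi(P):=P+P^2/6$, we claim that

$$
\kappa_z\ \ge\ i^2\,\psi(P_z)/10. \tag{8}
$$

This is clear outside $W$ and for $i=0$. Otherwise, index the children of $z$ by $1,\dots,4$, and write $P:=P_z$ and $\sigma:=\frac12\sum_aP_a$. Then

$$
P=\sigma-\frac16\sum_{a<b}P_aP_b=\sigma-\frac{\sigma^2}3+\frac1{12}\sum_aP_a^2 .
$$

Since $\sigma\ge P$, it follows that

$$
\frac12\sum_a\psi(P_a)=P+\frac{\sigma^2}3\ \ge\ \psi(P)+\frac{P^2}6 .
$$

Put $u:=(i-1)P$. Using $\kappa_z=1+\frac12\sum_a\kappa_a$, induction, and $\psi(P)\le7P/6$, we obtain

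$$
\kappa_z-\frac{i^2\psi(P)}{10}\ \ge\ 1+\frac{u^2}{60}-\frac{(2i-1)\psi(P)}{10}\ \ge\ 1+\frac{u^2-14u-7}{60}\ =\ \frac{(u-7)^2+4}{60}.
$$

This proves (8). At the root we have $\kappa_z\le3$, so each $X_t$ meets $W$ with probability at most $30/H^2$.

A binomial variable of mean at most $\mu$ is at least $6\mu$ with probability at most $2^{-6\mu}$. We apply this with $\mu=30\cdot4^H/H^2$ to the number of colours that meet $W$. There are at most $(4^H)^{2^H}=2^{2H2^H}$ choices of $W$, and $6\mu>2H2^H$ for all $H\ge1$. With positive probability, therefore, every $W$ meets fewer than $6\mu$ colours. $\square$

Propositions 4 and 5 together prove Theorem 3.

## 4 The Complexity of the Stable Set Problem

With two colours, $F$ is bipartite and a maximum-weight stable set can be found in polynomial time. Three colours already make the problem hard.

**Proposition 6** Maximum stable set in coloured comparability graphs is NP-hard and APX-hard, even with unit weights, three colours, and no chain of more than three elements.

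**Proof** Maximum stable set is APX-hard on cubic graphs [1]. Let $G$ be such a graph. After discarding its $K_4$ components, we can properly 3-colour it in polynomial time by Brooks' theorem.

Orient the edges arbitrarily. For each edge $e=(u,v)$, add nodes $a_e,b_e$ with

$$
u\prec a_e\prec b_e,\qquad u\prec b_e,\qquad v\prec b_e,\qquad c(a_e):=c(v),\qquad c(b_e):=c(u).
$$

These relations form a partial order. Its coloured comparability graph is obtained from $G$ by replacing each edge $e$ with the path $u,a_e,b_e,v$.

This subdivision increases the stability number by exactly $|E(G)|$, and a stable set of size $|E(G)|+k$ in the new graph yields one of size at least $k$ in $G$ [21]. Since $|E(G)|$ is at most six times the stability number of $G$, this is an L-reduction. $\square$

As the number of colours grows, a much stronger statement holds. Its proof is in the Appendix.

**Theorem 4** Under the Unique Games Conjecture, maximum-weight stable set in coloured comparability graphs is NP-hard to approximate within any constant factor.

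Theorems 2 and 4 and Proposition 6 are our answer to Question 1. The exact approximation threshold below $O(\log^2 n)$ remains open.

## 5 Consequences for Timetabling

Imposing the train constraints and the track constraints separately can give an LP bound that is $|T|$ times the optimum. This happens even on one track with fixed travel times.

To see it, take $k$ trains, unit profits and unit headways. For $i=1,\dots,k$, give train $t\in\{1,\dots,k\}$ a path that departs at $tk+i$ and arrives at $(2k+1-t)k+i$. The paths of one train form a chain, while any two paths of different trains cross. The value $1/k$ on every path satisfies both families of constraints and has profit $k$, but only one train can run.

The combined constraints exclude such behaviour on every section.

**Corollary 2** Fix a section, and let $x\ge0$ assign nonzero values to $n\ge2$ paths. There is $\rho=O(\log n\log2|T|)$ for which the following hold.

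(i) Suppose that paths of different trains can conflict only on this section. If $x$ is feasible for (1), it can be rounded in polynomial time to a feasible timetable with at least a fraction $1/\rho$ of its profit. For some sections and candidate paths, a loss of $\Omega(\log^2n)$ is unavoidable.

(ii) In any network, a polynomial-time algorithm either finds a stable-set constraint of the section violated by $x$, or certifies that $x/(5\rho)$ is a convex combination of selections that have at most one path per train and no conflict on the section.

**Proof** Restrict $F$ to the support of $x$, and note that $\omega\le|T|$. Part (i) follows from Theorems 1 and 3 and Observation 1.

For (ii), apply Theorem 2. If $x(S)>1$, return $S$. Otherwise the cover has value at most $5\rho$, and the claim follows because every subset of a clique is a clique. $\square$

These are worst-case guarantees, and we have not optimized the constant in $\rho$. The restriction in (i) cannot be dropped unless P = NP, since timetabling with overtaking at stations contains the general maximum stable set problem [7]. The lower bound of Section 3 and the hardness results of Section 4 use general orders; we do not claim them for the orders defined by a single track.

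## References

[1] P. Alimonti, V. Kann, Some APX-completeness results for cubic graphs, *Theoretical Computer Science* 237 (2000) 123–134.

[2] N. Bansal, S. Khot, Optimal long code test with one free bit, *Proc. FOCS* (2009).

[3] A. Belgi, Z. Nutov, Group Steiner tree and directed submodular orienteering, arXiv:2612.31745 (2026).

[4] R. Borndörfer, T. Schlechte, Models for railway track allocation, ZIB-Report 07-02 (2007).

[5] V. Cacchiani, A. Caprara, P. Toth, Non-cyclic train timetabling and comparability graphs, *Operations Research Letters* 38 (2010) 179–184.

[6] V. Cacchiani, A. Caprara, P. Toth, Finding cliques of maximum weight on a generalization of permutation graphs, *Optimization Letters* 7 (2013) 289–296.

[7] A. Caprara, M. Fischetti, P. Toth, Modeling and solving the train timetabling problem, *Operations Research* 50 (2002) 851–861.

[8] C. Chekuri, M. Pál, A recursive greedy algorithm for walks in directed graphs, *Proc. FOCS* (2005).

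[9] E. D. Demaine, U. Feige, M. Hajiaghayi, M. R. Salavatipour, Combination can be hard: approximability of the unique coverage problem, *SIAM Journal on Computing* 38 (2008) 1464–1483.

[10] R. P. Dilworth, A decomposition theorem for partially ordered sets, *Annals of Mathematics* 51 (1950) 161–166.

[11] I. Dinur, The PCP theorem by gap amplification, *Journal of the ACM* 54 (2007), article 12.

[12] J. Fakcharoenphol, S. Rao, K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, *Journal of Computer and System Sciences* 69 (2004) 485–497.

[13] S. Gerke, C. McDiarmid, Graph imperfection, *Journal of Combinatorial Theory B* 83 (2001) 58–78.

[14] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, N. Wang, Integrality ratio for group Steiner trees and directed Steiner trees, *SIAM Journal on Computing* 36 (2007) 1494–1511.

[15] S. Khot, On the power of unique 2-prover 1-round games, *Proc. STOC* (2002).

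[16] L. Lovász, On the ratio of optimal integral and fractional covers, *Discrete Mathematics* 13 (1975) 383–390.

[17] S. G. Lukac, Holes, antiholes, and maximal cliques in a railway model for a single track, ZIB-Report 04-18 (2004).

[18] C. McDiarmid, On the method of bounded differences, *Surveys in Combinatorics* (1989) 148–188.

[19] E. Mossel, Gaussian bounds for noise correlation of functions, *Geometric and Functional Analysis* 19 (2010) 1713–1756.

[20] S. A. Plotkin, D. B. Shmoys, É. Tardos, Fast approximation algorithms for fractional packing and covering problems, *Mathematics of Operations Research* 20 (1995) 257–301.

[21] S. Poljak, A note on stable sets and colorings of graphs, *Commentationes Mathematicae Universitatis Carolinae* 15 (1974) 307–309.

[22] A. Rao, Parallel repetition in projection games and a concentration bound, *SIAM Journal on Computing* 40 (2011) 1871–1891.

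[23] L. Rohwedder, Approximating submodular orienteering via rooted subgraph decomposition, arXiv:2611.03212 (2026).

[24] O. Svensson, Hardness of vertex deletion and project scheduling, *Theory of Computing* 9 (2013) 759–781.

## Appendix: Hardness for Every Constant Factor

The reduction uses layered long codes, in the spirit of [2, 24].

A *unique game* is a multigraph with a permutation $\pi$ of the label set $[R]$ on each oriented edge, the opposite orientation carrying $\pi^{-1}$. A labelling $\ell$ satisfies the edge $(u,u')$ if $\pi(\ell(u))=\ell(u')$. The *value* of the game is the largest fraction of edges that a labelling satisfies. The Unique Games Conjecture [15] implies that, for every $\varepsilon>0$, there is $R$ for which it is NP-hard to distinguish value at least $1-\varepsilon$ from value at most $1/2$.

We use three consequences of published results.

**(A)** *Under the conjecture, for every $\delta_0>0$ there is $\Delta$ such that, for every $\varepsilon>0$ and some $R$, it is NP-hard to distinguish value at least $1-\varepsilon$ from value less than $\delta_0$ on biregular bipartite games with degrees at most $\Delta$.*

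The point is that $\Delta$ does not depend on $\varepsilon$. To obtain (A), first replace each vertex by an expander with equality constraints [11, Section 4]. This gives a regular game of absolute constant degree. The minimum fraction of violated edges does not increase, and decreases by at most an absolute constant factor. Next subdivide every edge, which makes the game bipartite and biregular and halves this fraction.

Negative instances now have value at most $1-\gamma$ for an absolute constant $\gamma>0$. By [22], their $k$-fold parallel repetition has value at most $(1-\gamma/2)^{\Omega(\gamma k)}$, independently of the number of labels. Choose $k$ according to $\delta_0$. Repetition raises the degrees to the power $k$, and multiplies the violated fraction of a positive instance by at most $k$.

**(B)** *Let $\nu$ be a distribution on a finite product $\Omega\times\Omega'$ whose support is a connected bipartite graph on $\Omega$ and $\Omega'$. For every $\delta>0$ there are $d$ and $\tau>0$, independent of $R$, with the following property. If $X\subseteq\Omega^R$ and $Y\subseteq\Omega'^R$ have measure at least $\delta$ under the marginals of $\nu^R$, and $\nu^R(X\times Y)=0$, then some coordinate has degree-$d$ influence at least $\tau$ on the indicators of both sets.*

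This is the two-function case of Mossel's bound [19, Theorem 1.14, Proposition 1.15 and Lemma 2.9]. We need only the following standard properties of degree-$d$ influences. They are nondecreasing in $d$, they are the same for a set and its complement, and their sum over all coordinates is at most $d$.

**(C)** *Two subsets of $[m]^a$ of density at least $\delta/2$ contain points at Hamming distance at most $\sqrt{2a\ln(2/\delta)}$.*

This follows by applying both tails of the bounded differences inequality [18] to the distance from the first set.

**Proof of Theorem 4** Fix an integer $h\ge2$. Put $\eta:=1/h$, $m:=2h$ and $\delta:=\eta/(2am)$, where $a=O(h^2\log h)$ is large enough that $\sqrt{2a\ln(2/\delta)}\le a/(2h)$.

The colour set is $T:=[a]\times[m]$. Each $A\in[m]^a$ defines a *list* of $a$ colours, namely $(j,A_j)$ for $j\in[a]$. Order the symbols in $T\cup\{\bot,\top\}$ by $\bot<t<\top$ for $t\in T$, with distinct colours incomparable.

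For $i\in[h]$, let $\nu_{i,A}$ give probability $1/(3a)$ to each colour in the list of $A$, probability $i/(3h)$ to $\top$, and the remaining probability to $\bot$.

*Couplings.* Suppose that $i<h$ and that $A,B$ have Hamming distance at most $a/(2h)$. We couple $\nu_{i,A}$ with $\nu_{i+1,B}$ so that the first symbol is always at most the second. Let $\theta:=1/(3h)$.

- A colour listed only by $A$ sends all its mass to $\top$.
- A colour listed only by $B$ receives all its mass from $\bot$.
- A common colour sends $\theta/(4a)$ to $\top$, receives $\theta/(4a)$ from $\bot$, and keeps the rest.

These moves bring the same mass, at most $3\theta/4$, into $\top$ and out of $\bot$. Send the mass still missing from $\theta$ directly from $\bot$ to $\top$, and leave all other mass in place. The support is connected, because every first symbol is paired with $\top$ and every second symbol with $\bot$.

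Choose $d,\tau$ so that (B) holds with $\delta/2$ for all these finitely many couplings. Put $N:=h\,am\,m^a\,d/\tau$. Take a game from (A), with $\delta_0:=\eta/N^2$ and with $\varepsilon$ so small that $2\varepsilon\Delta(\Delta+1)^h\le1/2$.

*Construction.* There are $h$ layers, which use the two sides of the game alternately. A *site* of layer $i$ is a tuple $(i,u,A,z)$, where $u$ is a vertex on the side of that layer, $A\in[m]^a$, and $z$ is in the support of $\nu_{i,A}^R$. Its weight is its probability when $u$ and $A$ are uniform and $z\sim\nu_{i,A}^R$. The sites with given $i$ and $u$ form a *block*, which we equip with the conditional probability measure.

Put $(i,u,A,z)$ below $(i+1,u',B,z')$ if some edge $(u,u')$, with permutation $\pi$, has $z_r\le z'_{\pi(r)}$ for all $r\in[R]$. Take the transitive closure. Finally, replace each site by a chain with one node for each colour in its list, and give each of these nodes the weight of the site. For fixed $h$, the construction is polynomial.

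*Positive instances.* Let $\ell$ violate at most a fraction $\varepsilon$ of the edges. Call a vertex *good* if no endpoint of a violated edge is within distance $h$ of it. By the choice of $\varepsilon$, at least half of each side is good.

At each site $(i,u,A,z)$ with $u$ good and $z_{\ell(u)}\in T$, select the node of colour $z_{\ell(u)}$. Along any sequence of generating relations that starts at a good vertex, all the edges used are satisfied, so the symbol at the labelled coordinate never decreases. Comparable selected nodes thus have equal colours. The selected set is stable and has weight at least $h/6$.

*Negative instances.* Let $S$ be stable. It has at most one node at each site, and we say that the colour of this node *occupies* the site. Let $X_t$ be the set of sites equal to or above a site occupied by $t$. Call a site *dead* if it lies in $X_t$ for two different colours. By stability, no occupied site is dead.

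Consider the slices $\{z:(i,u,A,z)\in X_t\}$, with measure $\nu_{i,A}^R$. A *candidate* of $u$ is a coordinate that has degree-$d$ influence at least $\tau$ on such a slice for some $i,t,A$. Each vertex has at most $N$ candidates.

Call an edge *matched* if its permutation maps a candidate of one end to a candidate of the other. Labelling the vertices by random candidates satisfies each matched edge with probability at least $1/N^2$. Hence the fraction of matched edges is less than $\eta$.

For an unmatched edge $(u,u')$ between layers $i$ and $i+1$, we claim:

$$
X_t\text{ has measure}\ge\delta\text{ in block }(i,u)\ \Longrightarrow\ X_t\text{ has measure}>1-\delta\text{ in block }(i+1,u'). \tag{9}
$$

Suppose not. Then, in the first block, the slice of $X_t$ has measure at least $\delta/2$ for at least a fraction $\delta/2$ of the vectors $A$. The same holds in the second block for the complement of $X_t$ and the vectors $B$. By (C), two such vectors are within distance $a/(2h)$.

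Since $X_t$ is closed upwards, the product of the two slices has probability zero under the coupling, once the coordinates are aligned by $\pi$. By (B) the edge is matched, a contradiction. This proves (9).

Let $\sigma_i(u)$ and $D_i(u)$ be the measures of the occupied sites and of the dead sites in block $(i,u)$. For every unmatched edge $(u,u')$,

$$
D_{i+1}(u')\ \ge\ D_i(u)+\sigma_i(u)-\eta. \tag{10}
$$

If $\sigma_i(u)<\eta$, this follows from $D_{i+1}(u')\ge D_i(u)$, which holds by the coupling with $B=A$. Suppose instead that $\sigma_i(u)\ge\eta$. Each colour is listed on a set of measure $1/m=\eta/2$, and there are $am=\eta/(2\delta)$ colours. Hence at least two colours occupy measure at least $\delta$ each. By (9), $D_{i+1}(u')\ge1-2\delta\ge1-\eta$, and (10) follows from $D_i(u)+\sigma_i(u)\le1$.

Let $\sigma_i$ and $D_i$ be the averages over $u$. The ends of a uniformly random edge are uniform on their sides, and on a matched edge (10) fails by at most 1. Therefore $D_{i+1}\ge D_i+\sigma_i-2\eta$. The weight of $S$ is then

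$$
\sum_{i=1}^h\sigma_i\ \le\ \sigma_h+D_h+2\eta(h-1)\ \le\ 3.
$$

The optima in the two cases differ by a factor of at least $h/18$, and $h$ is arbitrary. $\square$

The same argument shows that the factor $\log n$ in Theorem 1 cannot be replaced by any power of $\log|T|$.

**Observation 3** For every $h\ge2$, there is a coloured comparability graph with $O(h^3\log h)$ colours and imperfection ratio at least $h/6$.

**Proof** Use the sites $(i,A)$ alone, each of weight $m^{-a}$. Put $(i,A)$ below $(i+1,B)$ when $A$ and $B$ have Hamming distance at most $a/(2h)$. Take the transitive closure, and replace the sites by chains as above.

With one block per layer, (9) follows directly from (C). The measure of the dead sites is nondecreasing, because $(i,A)$ is below $(i+1,A)$. Thus (10) holds, and every stable set has weight at most 3.

The node weights divided by 3 are therefore feasible for (1), with value $ha/3$ for unit profits. A chain meets at most $a+(h-1)a/(2h)\le2a$ colours, which gives the ratio $h/6$. $\square$
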